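# Crowdsourcing Regression without Sparsity: A Sharp Threshold Attained in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracies of $m$ regression experts can be inferred without labels if their errors are not too dependent. Tenzer et al. (2022) proved that an $\ell_0$ program does so when fewer than $(m-1)/2$ pairs of experts are correlated. Experts that share data or methods, however, may be correlated in nearly all pairs. In this work we extend the theorem to that regime. We allow generic correlations on all pairs outside an unknown graph $H$, and let an adversary who sees these correlations alter any $k$ pairs. Let $\kappa$ be the least number of edges whose removal leaves $H$ with a bipartite component. For every incomplete $H$, the program succeeds against all such adversaries if and only if $k<(\kappa-1)/2$. In particular, all but $m+1$ pairs may be correlated. We give a deterministic polynomial-time algorithm that attains this threshold from polynomially many bits of the covariance. Finally, we show that polynomially many samples suffice when $\kappa\ge3$, whereas exponentially many may be needed when $\kappa=2$. For $\kappa\ge m^{\Omega(1)}$, time and sample size are simultaneously polynomial.

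## 1 INTRODUCTION

Human annotators, measuring stations and trained models often supply competing estimates of the same quantity. To rank or combine them one needs their accuracies, and the true responses are frequently unavailable. One must then rely on how the experts covary. Since agreement may come either from accuracy or from a shared mistake, some assumption on the errors is unavoidable.

The classical assumption, going back to Dawid and Skene (1979), is that errors are independent. For regression, Tenzer et al. (2022) allowed some unknown pairs of experts to have correlated errors. Their Theorem 2 shows that the sparsest explanation of the covariance is correct if there are fewer than $(m-1)/2$ such pairs. This is less than one correlated partner per expert on average. The theorem comes with neither an efficient algorithm nor a guarantee for an estimated covariance.

The bound $(m-1)/2$ is sharp in the worst case, but the examples that attain it need exact coincidences among the correlations. In this work we charge separately for such coincidences. As described in Section 2, we split the error covariance into a generic part, which may be dense, and an arbitrary part with $k$ entries. Neither support is known.

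Our main contribution, presented in Section 4, is the exact value of $k$ that can be tolerated for every support of the generic part, together with a polynomial-time algorithm that tolerates it. The theorem of Tenzer et al. is the case in which the generic part is absent. The threshold depends on a single graph parameter $\kappa$, which also governs our bounds on the number of samples.

Section 5 evaluates the threshold on fixed, random and latent-factor patterns. For example, about $\log m$ random uncorrelated partners per expert are enough. Section 6 discusses limitations, and Appendix A contains the proofs.

## 2 PROBLEM SETUP

Let $f_1,\dots,f_m$, with $m\ge5$, be centered predictors of a centered response $Y$ from an instance $X$. Write $f_i=g+h_i$, where $g=\mathbb E[Y\mid X]$, and set $g_2=\operatorname{Var}(g)$, $a_i=\mathbb E[h_iY]$ and $S_{ij}=\mathbb E[h_ih_j]$. The covariances of the experts with the response and with each other are

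$$\rho_i=g_2+a_i,\qquad C_{ij}=g_2+a_i+a_j+S_{ij}.$$

As in the theorem we extend, $g_2$ is taken as known. Section 4.3 explains why it is not needed for ranking.

Let $E$ be the set of all $N=\binom m2$ pairs of experts. We view its subsets as graphs on all $m$ experts. Define $B\in\mathbb R^{E\times m}$ by $(Bu)_{ij}=u_i+u_j$, and let $B_F$ consist of the rows in $F\subseteq E$. Writing $\operatorname{vec}$ for the entries above the diagonal, the vector $c=\operatorname{vec}(C)-g_2\mathbf 1$ equals $Ba+\operatorname{vec}(S)$. The program of Tenzer et al. (2022, Eq. (9)) is

$$\min_{\tilde a\in\mathbb R^m}\ \|c-B\tilde a\|_0.\tag{1}$$

We consider error covariances of the form

$$\operatorname{vec}(S)=R+T,\qquad R_e=0\ \text{ for } e\in H,\qquad \|T\|_0\le k,$$

where $H\subseteq E$ is unknown. Put $G=E\setminus H$. Both the support and the values of $T$ may depend on $R$.

We call $R$ *generic* if $z^TR\ne0$ for every $z\in\{0,\pm1,\pm2\}^E$ with $z_G\neq0$. This excludes finitely many hyperplanes of $\mathbb R^G$. For quantitative results, we call a random $R$ *$\sigma$-smooth* if each $R_e$ with $e\in G$ has a conditional density at most $1/\sigma$ given the other entries. An example is an arbitrary vector on $G$ plus independent uniform perturbations of width $\sigma$. No centering or symmetry is required. Smoothness gives

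$$\Pr(|z^TR|\le x)\le 2x/\sigma\qquad\text{for all } z\in\mathbb Z^E \text{ with } z_G\ne0,\tag{2}$$

so a smooth $R$ is almost surely generic.

An estimator receives a rational tolerance $\varepsilon>0$ and a rational vector $\hat c$ with $\|\hat c-c\|_\infty\le\varepsilon$. The estimation error may also be adversarial. The task is to recover $a$.

## 3 PREVIOUS WORK

Problem (1) is related to robust matrix decomposition and to error correction. We review the two in turn.

### 3.1 Correlated Errors and Sparse Interactions

Low-rank plus sparse methods tolerate a small constant fraction of arbitrary entries in each row of an incoherent matrix of bounded rank (Hsu et al., 2011; Cherapanamjeri et al., 2017). For additive two-way tables, Terbeck and Davies (1998) characterized the interaction patterns that are identifiable for all values, and showed that $\ell_1$ fitting finds them. These results allow more arbitrary entries than our $T$ if those entries are well spread, but they need most entries to be uncorrupted. Fractions close to one are allowed when both locations and signs are random (Ganesh et al., 2010; Chen et al., 2013). We assume randomness of neither.

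Chen and Goldsmith (2014) derived recovery thresholds for pairwise differences over finite groups with random outliers. Testing measurements on short cycles is a familiar device in that area (see Lerman and Shi, 2022), and we use it in Theorem 3(ii).

For single-factor models with a *known* residual graph, identifiability is tied to the presence of an odd cycle in each component of the complementary graph (Vicard, 2000; Leung et al., 2016). In our notation this condition is $\kappa\ge1$.

### 3.2 Generic Errors and Lattice Methods

It is well known that generic or random errors can be corrected almost up to the minimum distance of a code, rather than half of it (Wolf, 1983; Rudra and Uurtamo, 2010). Brakensiek et al. (2026) studied mixtures of random and adversarial errors and gave efficient decoders for variants of Reed–Solomon codes. Their adversary commits before the random errors are drawn. In these results the total number of errors stays below the minimum distance, which for $B$ is $m-1$. We allow order $m^2$ errors and an adversary who moves last.

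Closest in technique is Connelly et al. (2020). Building on Lagarias and Odlyzko (1985) and Frieze (1986), they used lattice reduction to find the cycle space of a graph from the edge lengths of a random configuration on the line. The first step of our algorithm adapts their idea. The additional difficulty here is that the adversary can create false relations involving many generic entries.

We also borrow consensus scoring from Fischler and Bolles (1981). Our random contraction and packing arguments are modeled on those of Karger (1993, 2000) for minimum cuts.

## 4 RECOVERY WITH DENSE CORRELATIONS

The relevant measure of $H$ is

$$\kappa=\kappa(H)=\min_{u\ne0}\|B_Hu\|_0.$$

Equivalently, $\kappa$ is the least number of pairs whose removal leaves $H$ with a bipartite component, where an isolated vertex counts as bipartite. The complete graph has $\kappa=m-1$. The following theorem determines when (1) succeeds.

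**Theorem 1.** *Let $R$ be generic. The vector $a$ is the unique minimizer of (1) for every $T$ with $\|T\|_0\le k$ if and only if*

$$2k<\kappa-\mathbf 1\{G\ne\emptyset\}.\tag{3}$$

For $G=\emptyset$, condition (3) reads $k<(m-1)/2$, which is Theorem 2 of Tenzer et al. If $G$ were revealed and discarded, the condition would be $2k<\kappa$. Not knowing $G$ therefore costs exactly one unit of $\kappa$, however large $G$ is.

### 4.1 A Polynomial-Time Algorithm

A *basis* is a set $I$ of $m$ pairs with $B_I$ invertible. One example is a *star basis*, formed by all pairs containing a given expert and one further pair. Each basis yields a candidate and a score,

$$\hat a_I=B_I^{-1}\hat c_I,\qquad \operatorname{score}(I)=\#\{e:\ |\hat c_e-(B\hat a_I)_e|\le3m\varepsilon\}.$$

Call a pair *clean* if it lies in $H$ and $T$ vanishes on it. The aim is to produce a short list of bases, one of which has only clean pairs.

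**Finding relations.** If $z$ is supported on clean pairs and $B^Tz=0$, then $z^Tc=0$. Small integer vectors of this kind give short vectors in the lattice

$$\mathcal L=\big\{\varphi(z)=\big(z,\ (Q+1)B^Tz,\ z^T\hat c/\varepsilon\big):\ z\in\mathbb Z^E\big\},\qquad Q=5m2^N.$$

Lattice reduction yields a space $W$ that contains all these relations and has at most $k$ additional dimensions.

**Removing false relations.** The additional dimensions may involve many pairs of $G$. We therefore look for a set that carries many relations relative to its size, by maximizing

$$\Phi_\tau(D)=\dim\{z\in W:\operatorname{supp}z\subseteq D\}-\tau|D|.$$

For a suitable $\tau$, every maximizer contains all clean pairs and at most $4k$ others. A packing argument then finds a clean basis.

> **Algorithm 1**
>
> **Input:** $\hat c$ and $\varepsilon$.
>
> 1. Compute an LLL-reduced basis $\varphi(z_1),\dots,\varphi(z_N)$ of $\mathcal L$. Let $r$ be the last index whose Gram–Schmidt vector has norm at most $5m$, or $0$ if there is none. Set $W=\operatorname{span}(z_1,\dots,z_r)$.
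> 2. For each $\tau\in\{1/4,\,1/(2m)\}$, find a maximizer $D$ of $\Phi_\tau$ and a largest family of disjoint bases in $D$.
> 3. List all bases obtained from one of these by replacing at most seven pairs. Add all star bases.
> 4. Output $\hat a_I$ for a listed basis of highest score.

The algorithm is not told $H$, $\kappa$, $k$ or $\sigma$. Below, $K$ denotes a sufficiently large absolute constant.

**Theorem 2.** *Algorithm 1 is deterministic and runs in time polynomial in its input length. Suppose that $R$ is $\sigma$-smooth and (3) holds. With probability at least $1-2^{K(k+1)m^4}\varepsilon/\sigma$ over $R$, simultaneously for all $a$ and all admissible $T$ and $\hat c$, its output satisfies*

$$\|\hat a-a\|_\infty\le4m^2\varepsilon.\tag{4}$$

Since $k<m$, polynomially many bits of $C$ suffice throughout the range of Theorem 1.

### 4.2 The Number of Samples

Polynomially many accurate bits correspond to exponentially many samples. The next theorem shows that far less accuracy is needed once $\kappa\ge3$, with no loss in the threshold.

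**Theorem 3.** *Suppose that $R$ is $\sigma$-smooth, (3) holds and $\kappa\ge3$.*

*(i) With probability at least $1-Km^{12}\varepsilon/\sigma$, the candidate of highest score among all bases satisfies (4).*

*(ii) Given an integer $\ell\ge K\log m/\log\kappa$, a randomized algorithm achieves (4) with probability at least $1-e^{-m}-m^{K\ell}\varepsilon/\sigma$. Its running time is $m^{O(\ell)}$ times a polynomial in the input length.*

If $\mathbb E f_i^4\le V^2$ for all $i$, and $\hat c$ is computed from $n$ independent unlabeled samples, Chebyshev's inequality gives

$$\Pr(\|\hat c-c\|_\infty>\varepsilon)\le NV^2/(n\varepsilon^2).$$

For any fixed confidence, part (i) thus needs only $\operatorname{poly}(m,V/\sigma)$ samples. By part (ii), time and sample size are both polynomial when $\kappa\ge m^\beta$ for a fixed $\beta>0$. They are both quasi-polynomial for every $\kappa\ge3$.

No other estimator can improve the threshold as a function of $\kappa$, or dispense with the assumption $\kappa\ge3$.

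**Theorem 4.** *The following hold with $\sigma=1$.*

*(i) Let $m\ge6$, $1\le\kappa\le m-2$ and $2k\ge\kappa-1$. For every estimator, even one given $c$ exactly, there is an instance with these parameters on which $\Pr(\|\hat a-a\|_\infty\ge1/2)\ge1/2$.*

*(ii) Let $m\ge9$, $t=\lfloor(m-5)/4\rfloor$ and $0<\varepsilon\le1$. For every estimator there is an instance with $\kappa=2$ and $k=0$, and an admissible $\hat c$, such that*

$$\Pr(\|\hat a-a\|_\infty<1/4)\le(3t/\varepsilon+1)2^{-t}.$$

*If the estimator instead sees $n$ samples of the predictions, the same bound plus $\varepsilon\sqrt n$ holds for Gaussian experts of variance $2m^3$.*

Taking $\varepsilon=2^{-t/2}$ in part (ii) shows that $2^{\Omega(m)}$ samples can be necessary when $\kappa=2$.

### 4.3 Ranking the Experts

Since $\operatorname{vec}(C)=B(a+\tfrac12g_2\mathbf 1)+\operatorname{vec}(S)$, our algorithms can be run without $g_2$, and they then estimate $a+\frac12g_2\mathbf 1$. The common shift cancels in

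$$\mathrm{MSE}_i-\mathrm{MSE}_j=C_{ii}-C_{jj}-2(a_i-a_j).$$

Hence the guarantees above carry over to all differences of mean squared errors.

## 5 EXAMPLES

### 5.1 Fixed Patterns

Removing one pair lowers $\kappa$ by at most one. Thus (3) holds whenever $|G|+2k\le m-3$, which already allows about twice as many correlated pairs as before, in any position.

Much more is allowed when $G$ is spread out. If every expert lies in at most $d\le m/2-3$ pairs of $G$, then $\kappa\ge m-1-d$ (see Appendix A). Nearly half of all pairs can then be generically correlated, and any $k<(m-2-d)/2$ pairs can be arbitrary, with polynomial time and sample size.

At the extreme, let $H$ consist of two disjoint triangles joined by a path through all other experts. Then $|H|=m+1$ and $\kappa=2$. Theorems 1 and 2 apply with $k=0$ and

$$\|\operatorname{vec}(S)\|_0=\binom m2-m-1.$$

No unique solution of (1) can have more nonzero entries, because a basis containing a correlated pair can always be fitted exactly.

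### 5.2 Random Patterns

Let each pair belong to $H$ independently with probability $p$, where $pm\to\infty$. With probability tending to one, $\kappa$ equals the minimum degree of $H$ (see Appendix A). The probability that this degree is at least two tends to one if $pm-\log m-\log\log m\to+\infty$, and to zero if this quantity tends to $-\infty$ (Erdős and Rényi, 1961). This is therefore the sharp threshold for (1) when $k=0$, and Algorithm 1 attains it.

### 5.3 Shared Latent Factors

Suppose that $h_i=\sum_qw_{iq}\xi_q+\zeta_i$, where all $\xi_q$ and $\zeta_i$ are centered and uncorrelated, and each $\xi_q$ has unit variance. Let the loadings on a fixed, unknown support be independent with densities at most $1/\sigma$. Then $R_{ij}=\sum_qw_{iq}w_{jq}$, and $H$ consists of the pairs with no common factor.

This $R$ need not be smooth, but an analogue of (2) holds. Let $z$ be an integer vector with $z_{ij}\ne0$, where $i$ and $j$ share factor $q$. Then $z^TR$ is affine in $w_{iq}$, with slope $\sum_{l\ne i}z_{il}w_{lq}$. The slope is at most $\sqrt x$ in absolute value with probability at most $2\sqrt x/\sigma$. Conditioning on all loadings except $w_{iq}$ therefore gives

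$$\Pr(|z^TR|\le x)\le4\sqrt x/\sigma.$$

So Theorem 1 applies almost surely. The proof of Theorem 2 uses smoothness only through (2), so it also applies, with $\sqrt\varepsilon$ replacing $\varepsilon$ in the failure probability.

## 6 SUMMARY AND DISCUSSION

We replaced the sparsity bound of Tenzer et al. by an exact condition that permits almost all pairs of experts to be correlated. The condition is attained in polynomial time from a sufficiently precise covariance. It is attained from polynomially many samples whenever $\kappa\ge3$.

These are theoretical results. The exponents are large and have not been optimized, and we do not claim that the algorithms are practical as stated. The main question left open is whether polynomial time and polynomial sample size can be achieved together when $3\le\kappa\le m^{o(1)}$.

## A Proofs

A set of pairs is *independent* if its rows in $B$ are linearly independent. Let $b(F)$ be the number of bipartite components of $F$. We use two standard facts (Zaslavsky, 1982).

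- The kernel of $B_F$ has a basis of $b(F)$ *sign vectors*. Each equals $+1$ and $-1$ on the two sides of one bipartite component and vanishes elsewhere. Thus $\operatorname{rank}B_F=m-b(F)$.
- A minimal dependent set is an even cycle, two odd cycles sharing one vertex, or two disjoint odd cycles joined by a path. It is the support of a *circuit vector* $z\in\{0,\pm1,\pm2\}^E$ with $B^Tz=0$. It has at most $m+1$ pairs, so $\|z\|_1\le2(m+1)$.

**Lemma 1.** *(a) If $F\subseteq D$, $\kappa(D)\ge1$ and $t=b(F)\ge1$, then*

$$|D\setminus F|\ge\max\{\kappa(D)+t-1,\ t\kappa(D)/2\}.$$

*(b) If $\|B_Fu\|_\infty\le x$, then $\|u-v\|_\infty\le mx$ for some $v\in\ker B_F$.*

*(c) $\kappa(D)$ is at most the minimum degree of $D$, and $\kappa(E)=m-1$.*

*Proof.* (a) Since $D$ has rank $m$, we can add $t-1$ of its pairs to $F$ to reach rank $m-1$. The resulting set has a nonzero kernel vector, so at least $\kappa(D)$ pairs of $D$ remain outside it. For the second bound, each of the $t$ sign vectors $v$ has $(Bv)_e\neq0$ on at least $\kappa(D)$ pairs of $D\setminus F$. Each pair is counted at most twice.

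(b) On a bipartite component, let $v$ be the multiple of its sign vector that agrees with $u$ at one vertex. Along a path from that vertex, $|u_i-v_i|$ grows by at most $x$ per step. On any other component, set $v=0$. There, a breadth-first tree rooted at a vertex $i$ has two adjacent vertices of equal depth. This gives an odd closed walk through $i$ of length less than $2m$. The alternating sum of $Bu$ along the walk is $2u_i$, so $|u_i|\le mx$.

(c) Coordinate vectors give the upper bound. The lower bound for $E$ is Lemma 3 of Tenzer et al. We prove it here, as their argument does not cover vectors with zero entries. For $u\ne0$, let $P_\pm=\{i:u_i=\pm\|u\|_\infty\}$ and $s=|P_+|+|P_-|$. A pair meeting $P_+\cup P_-$ has $(Bu)_e=0$ only if it joins $P_+$ to $P_-$. If $s<m$, this gives at least $s(m-s)\ge m-1$ nonzero entries. If $s=m$, it gives $\binom{|P_+|}2+\binom{|P_-|}2\ge\lfloor(m-1)^2/4\rfloor\ge m-1$. □

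*Proof of Theorem 1.* For $u\ne0$, the objective at $a+u$ minus the objective at $a$ is

$$\Delta_T(u)=\|R+T-Bu\|_0-\|R+T\|_0.$$

Set $F=\{e\in H:(Bu)_e=0\}$, $J=\{e\in G:(Bu)_e=R_e\}$ and $t=b(F)\ge1$. A generic $R$ has no zero on $G$, so $\Delta_0(u)=|H\setminus F|-|J|$.

We claim that $|J|\le t$. Otherwise, $J$ together with a maximal independent subset of $F$ has more than $m$ pairs. It then supports a circuit vector $z$, and necessarily $z_J\ne0$. Since $R=Bu$ on $F\cup J$, we get $z^TR=z^TBu=0$, contradicting genericity.

Assume (3), so that $\kappa\ge1$. By Lemma 1(a), $\Delta_0(u)\ge\kappa-\mathbf 1\{G\ne\emptyset\}$. Adding $T$ changes each of the two counts by at most $k$. Hence $\Delta_T(u)\ge\Delta_0(u)-2k>0$.

Conversely, suppose (3) fails, and take $u\neq0$ with $\|B_Hu\|_0=\kappa$. If $G\ne\emptyset$, Lemma 1(c) gives $\kappa\le m-2<\|Bu\|_0$. So $(Bu)_e\ne0$ for some $e\in G$, and we rescale $u$ to make $(Bu)_e=R_e$. In both cases $\Delta_0(u)\le\kappa-\mathbf 1\{G\ne\emptyset\}$. Let $T=Bu$ on $\min(k,\kappa)$ pairs of $H\setminus F$, and $T=0$ elsewhere. Then $\Delta_T(u)=\Delta_0(u)-2\min(k,\kappa)\le0$. □

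For Theorems 2 and 3, write $A=\operatorname{supp}T$, let $H_0=H\setminus A$ be the set of clean pairs, and put $\eta=4m\varepsilon$. The next lemma shows that the score can select a bad candidate only if $R$ has many near-coincidences.

**Lemma 2.** *Assume (3). Suppose a list of bases contains a clean basis, but a candidate $\hat a$ of highest score violates (4). Put $u=\hat a-a$ and*

$$F=\{e\in H:|(Bu)_e|\le\eta\},\qquad J=\{e\in G:|R_e-(Bu)_e|\le\eta\},\qquad t=b(F).$$

*Then $G\ne\emptyset$, $t\ge1$, and*

$$|J|\ge t+\max\{1,\ (\kappa-2)(t-2)/2\}.$$

*Proof.* By Lemma 1(b), the candidate of a clean basis is within $m\varepsilon$ of $a$. Its residuals on $H_0$ are at most $(2m+1)\varepsilon$, so its score is at least $|H|-k$. Every pair counted in the score of $\hat a$ lies in $F\cup J\cup A$. Therefore

$$|J|\ge|H\setminus F|-2k.$$

If $t=0$, Lemma 1(b) gives $\|u\|_\infty\le m\eta$, which is (4). So $t\ge1$. If $G=\emptyset$, then $0=|J|\ge m-1-2k>0$, which is impossible. Hence $G\neq\emptyset$ and $2k\le\kappa-2$. The bound now follows from Lemma 1(a). □

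Lemma 2 settles Theorems 2 and 3 when $G=\emptyset$, apart from running times. In that case $A$ touches at most $2k\le m-2$ experts, so some two experts $i,j$ are untouched. The pairs containing $i$, together with one more pair containing $j$, form a clean star basis. All our lists include the star bases. In the next two proofs we may thus assume

$$2k\le\kappa-2,\qquad\text{and hence}\qquad\kappa(H_0)\ge\kappa-k\ge k+2.\tag{5}$$

*Proof of Theorem 2.* We use three published algorithms.

- LLL reduction finds, in polynomial time, a basis $b_1,\dots,b_N$ of a rational lattice whose Gram–Schmidt vectors satisfy $\|b_i\|_2^2\le2^{j-1}\|b_j^*\|_2^2$ for $i\le j$ (Lenstra et al., 1982).
- A rational supermodular set function that can be evaluated in polynomial time can be maximized in polynomial time (Grötschel et al., 1981).
- A set $D$ contains $q$ disjoint bases if and only if $|D\setminus F|\ge q\,(m-\operatorname{rank}B_F)$ for all $F\subseteq D$. The matroid partition algorithm finds a largest such family in polynomial time (Edmonds, 1965).

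Let $W_D=\{z\in W:\operatorname{supp}z\subseteq D\}$. Since $W_D+W_{D'}\subseteq W_{D\cup D'}$ and $W_D\cap W_{D'}=W_{D\cap D'}$, the function $\Phi_\tau$ is supermodular. The list in step 3 has polynomial length. This proves the running time.

Put $Z=NQ^{k+1}$, and consider the event

$$|z^TR|>2NZ\varepsilon\quad\text{for all } z\in\mathbb Z^E\text{ with } z_G\ne0,\ \|z\|_\infty\le Z.\tag{6}$$

By (2), it fails with probability at most $(2Z+1)^N\,4NZ\varepsilon/\sigma\le2^{K(k+1)m^4}\varepsilon/\sigma$. The rest of the argument is deterministic and assumes (6).

**Step 1: $W$ contains the clean relations.** Let $W_0=\{z:B^Tz=0,\ \operatorname{supp}z\subseteq H_0\}$. This space is spanned by its circuit vectors. Each of them has $z^Tc=0$, so $\|\varphi(z)\|_2\le2\|z\|_1\le5m$. A lattice vector whose last nonzero coefficient in the reduced basis has index $i$ has norm at least $\|b_i^*\|_2$. By the choice of $r$, it follows that $W_0\subseteq W$.

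**Step 2: $W$ has at most $k$ additional dimensions.** For $i\le r$, the LLL bound gives $\|\varphi(z_i)\|_2\le Q$. As $B^Tz_i$ is integral, it must vanish, so $W\subseteq\ker B^T$. Also $\|z_i\|_2\le Q$, and

$$|z_i^T(R+T)|=|z_i^Tc|\le Q\varepsilon+\|z_i\|_1\varepsilon\le2NQ\varepsilon.$$

Consider the $|A|\times r$ integer matrix with columns $(z_i)_A$. By Cramer's rule, its kernel is spanned by integer vectors $\mu$ whose nonzero entries are, up to sign, minors of order at most $k$. Here the empty minor equals $1$. Hadamard's inequality gives $\|\mu\|_\infty\le Q^k$.

For each such $\mu$, the integer vector $z=\sum_i\mu_iz_i$ satisfies

$$z_A=0,\qquad\|z\|_\infty\le Z,\qquad|z^TR|=|z^T(R+T)|\le2NZ\varepsilon.$$

By (6), $z_G=0$, and so $z\in W_0$. These vectors span $\{z\in W:z_A=0\}$, which has codimension at most $k$ in $W$. Therefore

$$\dim W\le\dim W_0+k.\tag{7}$$

**Step 3: the maximizer is nearly clean.** Take $\tau=1/4$ if $k\ge1$, and $\tau=1/(2m)$ if $k=0$. Since $W_0\subseteq W\subseteq\ker B^T$, every $F\subseteq H_0$ has $\dim W_F=|F|-m+b(F)$. By (5), $b(H_0)=0$. For $F\subsetneq H_0$ with $t=b(F)$, we thus have

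$$\Phi_\tau(H_0)-\Phi_\tau(F)=(1-\tau)|H_0\setminus F|-t.$$

This is positive if $t=0$. If $t\ge1$, apply Lemma 1(a) and (5). For $k\ge1$ the difference is at least $\frac34\cdot\frac32t-t>0$. For $k=0$ it is at least $1-(t+1)/(2m)>0$.

Let $D$ maximize $\Phi_\tau$. If $D\not\supseteq H_0$, supermodularity gives

$$\Phi_\tau(D\cup H_0)-\Phi_\tau(D)\ge\Phi_\tau(H_0)-\Phi_\tau(D\cap H_0)>0,$$

a contradiction. Hence $D\supseteq H_0$. By (7), $0\le\Phi_\tau(D)-\Phi_\tau(H_0)\le k-\tau|D\setminus H_0|$. So $|D\setminus H_0|\le4k$ in both cases.

**Step 4: a clean basis is listed.** By Lemma 1(a), (5) and Edmonds' theorem, $H_0$ contains $\lfloor(k+2)/2\rfloor>k/2$ disjoint bases. The family found in $D$ is at least this large, so one of its members has at most seven pairs that are not clean. The clean part of that member extends to a basis in $H_0$, and step 3 of the algorithm lists this basis.

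**Step 5: the output is accurate.** If (4) fails, Lemma 2 gives $|J|\ge b(F)+1$. As in the proof of Theorem 1, there is then a circuit vector $z$ supported on $F\cup J$ with $z_J\ne0$. It satisfies

$$|z^TR|=|z^T(R-Bu)|\le2(m+1)\eta\le2NZ\varepsilon,$$

contradicting (6). □

*Proof of Theorem 3(i).* We show more. Outside an event that depends only on $R$ and has the stated probability, every list containing a clean basis yields (4). The list of all bases contains a clean one by (5).

For $1\le t\le m$, put $j=\max\{1,\lceil(t-2)/2\rceil\}$, so that $t\le2j+2$. A *template of order $t$* is a set $J'\subseteq G$ of $t+j$ pairs, each labeled by a sum of two symbols from $\{0,\pm\theta_1,\dots,\pm\theta_t\}$. The labels define a linear map $M:\mathbb R^t\to\mathbb R^{J'}$. The template *fits* if $\|R_{J'}-M\theta\|_\infty\le3m\eta$ for some $\theta\in\mathbb R^t$.

Suppose (4) fails. Since $\kappa\ge3$, Lemma 2 gives $|J|\ge t+j$ with $t=b(F)$. By Lemma 1(b), some $v\in\ker B_F$ is within $m\eta$ of $u$. Hence $|R_e-(Bv)_e|\le3m\eta$ on $J$. The entries of $v$ lie in $\{0,\pm\theta_1,\dots,\pm\theta_t\}$, where $\theta$ lists its coefficients in the sign vectors. So some template fits.

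The number of templates of order $t$ is at most

$$\binom N{t+j}(2t+1)^{2(t+j)}\le\Big(\frac{eN}{t}\cdot9t^2\Big)^{t+j}\le(13m^2t)^{3j+2}.$$

Fix one of them. Among the sets of rows of $M$ that form a basis of its row space, choose a set $J_0$ of largest volume. Then $|J_0|\le t$. By Cramer's rule, every other row is a combination of these rows with coefficients in $[-1,1]$.

If the template fits, each $R_e$ with $e\in J'\setminus J_0$ lies within $3m\eta(t+1)\le6tm\eta$ of a fixed linear function of $R_{J_0}$. There are at least $j$ such pairs. The density bound $1/\sigma$ remains valid when we condition on any subset of the other entries. Exposing $j$ of these pairs in turn therefore bounds the probability of a fit by $(12tm\eta/\sigma)^j$.

With $K_1=12\cdot13^3$, the templates of order $t$ contribute at most

$$169\,m^4t^2\,(t/m)^{4j}\,(K_1m^{11}\eta/\sigma)^j\le169\,t^6\,(K_1m^{11}\eta/\sigma)^j.$$

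Here $t\le4^j$, and each $j$ arises from at most four values of $t$. The total probability is thus at most $\sum_{j\ge1}x^j$, where $x=K_2m^{11}\eta/\sigma$ and $K_2$ is absolute. If $x\le1/2$, this sum is at most $2x$. Otherwise $2x$ is a trivial bound. Substituting $\eta=4m\varepsilon$ completes the proof. □

Part (ii) needs the following variant of the Moore bound.

**Lemma 3.** *Let $\gamma>1$. A multigraph with $t\ge1$ vertices and at least $\gamma t$ edges, loops allowed, contains a subgraph with more edges than vertices and with at most $4\log t/\log\gamma+6$ edges.*

*Proof.* Restrict to a minimal nonempty vertex set $P$ that spans at least $\gamma|P|$ edges. By minimality, every $P'\subseteq P$ meets at least $\gamma|P'|$ edges.

Let $P_i$ be the ball of radius $i$ about a fixed vertex. All edges meeting $P_i$ lie inside $P_{i+1}$. So either $P_{i+1}$ spans more edges than vertices, or $|P_{i+1}|\ge\gamma|P_i|$. The first alternative must occur at some radius $r\le\log t/\log\gamma+1$.

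That ball has two edges outside its breadth-first tree. Take them together with the tree paths from their endpoints to the center. This subgraph has at most $4r+2$ edges, and one more edge than vertices. □

*Proof of Theorem 3(ii).* Given an independent set $I$, call a pair *new* if adding it to $I$ raises the rank. A nonempty set $J$ of at most $\ell$ new pairs is *accepted* if some $z\in\{0,\pm1,\pm2\}^E$ satisfies

$$B^Tz=0,\qquad\operatorname{supp}z\setminus I=J,\qquad|z^T\hat c|\le\varepsilon\|z\|_1.$$

Since $I$ is independent, $z_J$ determines $z$. The accepted sets can therefore be listed by solving $m^{O(\ell)}$ linear systems.

One run starts from $I=\emptyset$. While $|I|<m$, it greedily forms a maximal family of disjoint accepted sets, and adds to $I$ a uniformly random pair from their union $U$. The run is abandoned if $U$ is empty. The algorithm performs $m(m+1)^{12\ell}$ independent runs, adds the star bases, and returns a candidate of highest score.

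Consider the event that $|z^TR|>2m^2\varepsilon$ for all $z\in\{0,\pm1,\pm2\}^E$ with $1\le\|z_G\|_0\le\ell$. By (2), it fails with probability at most $(4N+1)^\ell\,4m^2\varepsilon/\sigma$. Assume that it holds.

Put $\kappa_0=\max\{3,\kappa/2+1\}$ and $\gamma=5\kappa_0/12$. By (5) and $\kappa\ge3$, we have $\kappa(H_0)\ge\kappa_0\ge k$. Since $\gamma\ge\max\{5/4,5\kappa/24\}$ and $\kappa<m$, a large enough $K$ ensures $\ell\ge4\log m/\log\gamma+6$.

Suppose the current $I$ is clean, and let $t=m-|I|=b(I)\ge1$. We bound the two kinds of pairs in $U$.

*Pairs that are not clean.* If an accepted set avoids $A$, its vector $z$ satisfies $|z^TR|=|z^Tc|\le2\varepsilon\|z\|_1\le2m^2\varepsilon$. As $I\subseteq H$, we have $\|z_G\|_0\le\ell$, and so $z_G=0$. Thus the set is clean. At most $k$ sets of a disjoint family meet $A$. Hence $U$ has at most $\kappa_0\ell$ pairs that are not clean.

*Clean pairs.* Let $v^1,\dots,v^t$ be the sign vectors of $I$. A pair $e$ is new exactly when the vector $((Bv^q)_e)_{q\le t}$ is nonzero. This vector then has one or two nonzero entries, so we may view $e$ as a loop or an edge on $t$ vertices. Every vertex meets at least $\kappa_0$ clean pairs, so at least $t\kappa_0/2$ new pairs are clean.

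Suppose at least $\gamma t$ of them lie outside $U$. Lemma 3 gives at most $\ell$ such pairs whose vectors are linearly dependent. Some nontrivial combination of their rows of $B$ then annihilates $\ker B_I$, so these pairs together with $I$ are dependent. A circuit vector in this clean set has $z^Tc=0$ and is not supported in $I$. It yields an accepted set disjoint from $U$, contrary to maximality. Therefore $U$ has at least $t\kappa_0/2-\gamma t=t\kappa_0/12$ clean pairs.

The next pair is thus clean with probability at least $t/(t+12\ell)$. A run ends in a clean basis with probability at least

$$\prod_{t=1}^m\frac t{t+12\ell}=\binom{m+12\ell}{m}^{-1}\ge(m+1)^{-12\ell}.$$

All runs fail with probability at most $e^{-m}$. The statement proved in part (i) and a union bound finish the proof. □

*Proof of Theorem 4.* (i) Draw $\alpha_0$ uniformly from $[0,1]$ and $\alpha_1$ uniformly from $[2,3]$, independently. Split $\kappa+1$ pairs containing expert $1$ into sets $L_0,L_1$ whose sizes differ by at most one. Let $c=\alpha_b$ on $L_b$ for $b=0,1$. Give the other pairs containing expert $1$ independent uniform values in $[0,1]$, and set $c=0$ elsewhere.

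For either $b$, this vector is an instance with $a=(\alpha_b,0,\dots,0)$. Let $G$ consist of one pair of $L_{1-b}$ and the pairs at expert $1$ outside $L_0\cup L_1$. Let $T$ account for the remaining pairs of $L_{1-b}$, of which there are at most $\lceil(\kappa-1)/2\rceil\le k$. Given $\alpha_b$, the vector $R$ is $1$-smooth.

The graph $H$ is a clique on $m-1$ experts plus a vertex of degree $\kappa$. If $u$ is nonzero on the clique, Lemma 1(c) gives $\|B_Hu\|_0\ge m-2\ge\kappa$. Every other $u\ne0$ has $\|B_Hu\|_0=\kappa$. So $\kappa(H)=\kappa$.

No estimate of $a_1$ is at distance less than $1/2$ from both $\alpha_0$ and $\alpha_1$. For some $b$, and then for some fixed value of $\alpha_b$, the estimator fails with probability at least $1/2$.

(ii) Take a clique on $m-4t\ge5$ experts, one of them named $q_0$. On the other experts take $t$ disjoint four-cycles $(p_l,q_l,p_l',q_l')$. Define

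$$e_{l,0}=\{q_{l-1},p_l\},\qquad e_{l,1}=\{q_{l-1},p_l'\},\qquad e_*=\{q_t,q_0\}.$$

For $x\in\{0,1\}^t$, let $H_x$ consist of the clique, the cycles, $e_*$ and the pairs $e_{l,x_l}$. After any one deletion, $H_x$ is still connected and contains a triangle. Since $q_1'$ has degree two, $\kappa(H_x)=2$.

Draw $x$ uniformly. Set $c=0$ on the clique and the cycles. Independently draw each $c_{e_{l,1}}$ uniformly from $[2,3]$, and every remaining coordinate except $c_{e_*}$ uniformly from $[0,1]$. Put

$$\theta_0=0,\qquad\theta_l=\theta_{l-1}+c_{e_{l,x_l}},\qquad c_{e_*}=-\theta_t.$$

Let $a$ equal $0$ on the clique, $\theta_l$ on $p_l,p_l'$, and $-\theta_l$ on $q_l,q_l'$. Given $(x,a)$, the vector $R=c-Ba$ vanishes on $H_x$. Its other entries are independent and uniform on unit intervals, so it is $1$-smooth.

Obtain $\hat c$ by rounding $c_{e_*}$ toward zero to a multiple of $\varepsilon$. This coordinate takes at most $3t/\varepsilon+1$ values, and the other coordinates are jointly independent of $x$. An estimate with error below $1/4$ reveals $x$, by comparing each estimated $\theta_l-\theta_{l-1}$ with $3/2$. Given the other coordinates and any internal randomness, this rule can output at most $3t/\varepsilon+1$ of the $2^t$ equally likely strings. The bound follows on average, and hence for some fixed $(x,a)$.

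For the last assertion, let $Y=g$, $X=(g,f)$ and $g_2=1$. Take $(g,f)$ centered Gaussian, with $\rho=\mathbf 1+a$, $C_{ii}=2m^3$ and $C_{ij}=1+c_{ij}$. We have $\|\rho\|_2^2\le m^3$, and the off-diagonal absolute row sums of $C$ are at most $5m$. Thus $C-\rho\rho^T\succeq2I$, and this distribution exists.

Rounding gives a matrix $C'\succeq I$ that is determined by $\hat c$. The symmetrized Kullback–Leibler divergence between $\mathcal N(0,C)$ and $\mathcal N(0,C')$ is

$$\tfrac12\operatorname{tr}\big(C'^{-1}(C-C')C^{-1}(C-C')\big)\le\tfrac12\|C-C'\|_F^2\le\varepsilon^2.$$

By Pinsker's inequality, $n$ samples can therefore be simulated from $\hat c$ to within total variation distance $\varepsilon\sqrt n$. The previous bound applies to the simulated estimator. □

*Proofs of the claims in Sections 5.1 and 5.2.* Suppose every degree in $H$ is at least $\delta=m-1-d\ge m/2+2$. For $u\ne0$, define $P_\pm$ and $s$ as in the proof of Lemma 1(c). If $s=1$, then $\|B_Hu\|_0\ge\delta$. If $s=2$, then $\|B_Hu\|_0\ge2\delta-2\ge\delta$. If $s\ge3$, then

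$$\|B_Hu\|_0\ge\tfrac12\big(s\delta-2|P_+||P_-|\big)\ge\tfrac12s(\delta-s/2).$$

The last expression is concave in $s$, and is at least $\delta$ at both $s=3$ and $s=m$. Hence $\kappa\ge\delta$.

Now let $H$ be random, with $pm\to\infty$. A deletion that leaves a bipartite component either leaves $H$ disconnected or makes all of it bipartite. The first kind needs at least as many pairs as the edge connectivity. For any $p=p(m)$, this equals the minimum degree with probability tending to one (Bollobás and Thomason, 1985).

For the second kind, every bipartition has at least $m(m-2)/4$ pairs within its sides. By Chernoff's inequality and a union bound, with probability at least $1-2^me^{-pm(m-2)/32}\to1$, every bipartition has at least $pm(m-2)/8$ such pairs in $H$. This exceeds $m$ for large $m$. Together with Lemma 1(c), these bounds show that $\kappa$ equals the minimum degree with probability tending to one. □
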